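# Local Riesz Representers, Minimax Rates in Convex Models, and Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well a finite family of linear functionals can be estimated simultaneously in a bounded convex model. The model is observed either in Gaussian noise or through i.i.d. samples with bounded density relative to one of its members. The minimax risk is the value of a local adversarial problem: at the worst point of the model, choose approximate Riesz representers that minimize one-sided bias plus a Rademacher-type complexity. No symmetry, smoothness or entropy condition is needed, and the logarithms do not depend on the number of functionals. This gives minimax rates for Riesz representers in weak norms when the design is known, and for families of causal effects under convex shape restrictions with Gaussian errors.

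The Gaussian rate can be attained from logarithmically many folds whose errors are only conditionally sub-Gaussian. In that error model no fixed number of folds suffices. For every $k$ there are convex models in which $k+1$ folds give polynomially small risk, while every function of $k$ folds has constant risk.

## 1 Introduction

A Riesz representer turns a linear functional into a weighted average:

$$\theta(g)=\mathbb E[m(Z;g)]=\mathbb E[a_0(X)\,g(X)].$$

Chernozhukov, Newey, Singh and Syrgkanis [6] learn $a_0$ by playing a hypothesis space against a space of test functions, and they bound the error by Rademacher complexities. Their appendices add two refinements. In a convex restricted model, the identity is needed only on the model. For de-biasing, it is needed only near a pilot estimate, so the relevant error is a weak norm $\sup_{f}\langle \hat a-a_0,f\rangle$.

Their rates are upper bounds, and they raise two questions. Do representers and Rademacher complexities determine the *best possible* rate for a general function space? Is the sample splitting that usually accompanies them more than a convenience? We address both questions for convex models.

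Let $\mathcal P$ be a convex model and let $\{\theta_f\}_{f\in\mathcal F}$ be affine functionals on it. We study

$$R=\inf_{\hat\theta}\ \sup_{p\in\mathcal P}\ \mathbb E_p\max_{f\in\mathcal F}\big|\hat\theta_f-\theta_f(p)\big|.$$

Since a norm is a supremum of linear functionals, this includes estimation of a function under a general norm. Write $\hat p(t)$ for an empirical moment and $p(t)$ for its mean. The *local Riesz radius* is $\rho=\sup_{q\in\mathcal P}\rho(q)$, where

$$\rho(q)=\inf_{(t_f)}\Big\{\max_{f}\sup_{p\in\mathcal P}\big[\theta_f(p)-\theta_f(q)-(p-q)(t_f)\big]+\mathbb E_q\max_f\big|(\hat p-q)(t_f)\big|\Big\}.\tag{1}$$

**The minimax rate.** For fixed-design Gaussian regression with $n\ge2$ observations, known variance and any bounded convex class, Theorem 1 gives

$$\frac{\rho}{C\log n}\ \le\ R\ \le\ C\,\rho\,\log^2 n,$$

with $C$ universal. For i.i.d. sampling with bounded density ratios, the same holds with $\log^3 n$ on the right and a constant depending on the bound.

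**The role of sample splitting.** If $\mathcal P$ is centrally symmetric, the representers at its center can be used as fixed weights. Many restrictions are not symmetric, including positivity, monotonicity, and a bound on the Riesz representer when the design is unknown. The right representers then depend on the unknown point, and locating that point is the main difficulty.

We quantify it in a model where the analyst sees $k$ fold averages of $d$ moments, with conditionally sub-Gaussian errors. Theorem 4 shows that $k\ge2$ folds attain $\rho$ within a factor of order $k\,d^{1/(2k-2)}\log d$. Theorem 5 shows that a polynomial loss is unavoidable for every fixed $k$.

The results are information-theoretic. The general estimator comes from a minimax theorem, and we do not claim that it is efficiently computable. We do not treat non-convex classes, or the dependence of rates on a separate model for an unknown propensity score.

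### 1.1 Applications

**Riesz representers in weak norms.** When the covariate distribution is known, estimating $a_0$ in the weak norm of [6] amounts to estimating $\mathbb E[m(Z;f)]$ for all $f$ at once. Corollary 2 gives the minimax rate in convex models with bounded density ratios.

**Many causal effects.** Dose–response curves, subgroup effects and the values of a class of policies are families of linear functionals of one regression. Corollary 3 gives their joint minimax rate under bounded convex restrictions and Gaussian errors. It is conditional on the design and needs no overlap assumption.

**Asset pricing.** Conditional pricing errors are martingale differences with time-varying covariance. The error model of Section 5 allows this kind of dependence between folds.

### 1.2 Related Work

**One functional.** For a single linear functional in a convex model, the minimax risk is given by a two-point modulus of continuity and is nearly attained by an affine estimator [8, 7, 14, 21]. This theory underlies minimax weighting in econometrics [3, 12]. Adversarial moment constraints also improve de-biasing of a scalar parameter when the representer is unknown [11]. Treating many functionals by a union bound costs a power of $\log|\mathcal F|$, which can be polynomial in $n$. Theorem 1 has no such cost.

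**Special losses and classes.** When the loss is the information metric of the experiment, metric entropy determines the rate [25, 19]. Rates under adversarial losses are known for pairs of smoothness classes [23].

The closest work on general norms is the polyhedral estimator of Juditsky and Nemirovski [15]. Its risk bound depends on the symmetrized signal set. It is proved near-optimal under geometric conditions, notably when the signal set and the dual unit ball are spectratopes. Hu, Peale and Reingold [13] treat arbitrary pairs of classes, with bounds that match up to factors polynomial in the accuracy.

**Sample splitting.** Splitting removes own-observation bias in instrumental variables [2] and in de-biased machine learning [5]. An additional split can improve remainder rates [18]. These results concern particular estimators, whereas Theorem 5 applies to every function of the fold averages.

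**Proof ingredients.** Our duality step extends the approach of [14, 21]. Our potential function is the information bottleneck objective [24], whose concave-envelope form appears in the study of strong data processing [1]. Our update is a noisy Blahut step [4], analyzed with the information bound on selection bias of [22]. A supremum over reference points, combined with iterative updating, also appears in statistical query complexity [10]. Estimation risk has recently been used to study suprema of random processes [20, 26, 16].

## 2 Local Riesz Radius

Let $\mathcal P$ be a convex subset of a real vector space. Let $\{\theta_f\}_{f\in\mathcal F}$ be a finite family of bounded affine functionals on $\mathcal P$, closed under negation. Write

$$\|p-q\|=\max_f\{\theta_f(p)-\theta_f(q)\}.$$

Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes a universal constant. We work under one of two assumptions.

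**Assumption 1 (Gaussian model).** *We observe $Y\sim N(\mu(p),I_d)$, where $\mu:\mathcal P\to\mathbb R^d$ is affine and bounded. Tests are vectors $t\in\mathbb R^d$, with $p(t)=\langle t,\mu(p)\rangle$ and $\hat p(t)=\langle t,Y\rangle$. Set*

$$d_*=3+\min\{d,\ \operatorname{diam}(\mu(\mathcal P))^2\},\qquad L=\log d_*.$$

**Assumption 2 (Sampling model).** *The set $\mathcal P$ consists of probability laws, and some $Q\in\mathcal P$ satisfies $dp/dQ\le B$ for all $p\in\mathcal P$. We observe $n$ independent draws from $p$. Tests are bounded measurable functions, with $p(t)=\int t\,dp$ and $\hat p(t)=\mathbb E_n[t(Z)]$. Set $L=\log(3nB)$.*

In both cases $\rho$ is defined by (1). The test $t_f$ is an approximate Riesz representer of $\theta_f$ for deviations from $q$ that stay in the model. For fixed $q$, the problem (1) is convex in the tests.

**Remark 1 (One-sided bias).** The bias in (1) has no absolute value, and the test for $-\theta_f$ need not be $-t_f$. For example, suppose that an effect $\tau$ and a baseline rate $\lambda$ satisfy $|\tau|\le\lambda$. At a point where $\lambda=0$, a measurement of $\lambda$ represents both $\tau$ and $-\tau$ with no one-sided bias.

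**Remark 2 (Infinite families).** Suppose that the functionals are totally bounded in the supremum norm on $\mathcal P$. Passing to an $\varepsilon$-net changes $R$ and $\rho$ by at most $2\varepsilon$. Our bounds do not involve $|\mathcal F|$, so they extend to such families.

## 3 Minimax Rate

**Theorem 1.** *Under Assumption 1,*

$$\frac{\rho}{CL}\le R\le CL^2\rho .$$

*Under Assumption 2,*

$$\frac{\rho}{CL}\le R\le CBL^3\rho .$$

The proof uses a quantity that we call the *deficit* of a prior. It measures how far side information can move the prior mean, net of the information cost.

For the lower bound, the dual of (1) is a prior with small deficit. That prior need not be hard itself. However, repeatedly replacing it by the law of its posterior mean collapses it in $O(L)$ steps, and each step costs at most $2R$.

For the upper bound, a suitably randomized summary of a fresh fold halves the deficit of any prior. After $O(L)$ folds, the representers at the posterior mean certify that this mean is accurate.

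**Remark 3 (Symmetric models).** If $\mathcal P$ is symmetric about $q$, the bias bound at $q$ is two-sided. The estimator $\theta_f(q)+(\hat p-q)(t_f)$ then has risk at most twice the objective in (1). In that case only the lower bound needs proof, and no splitting is required.

## 4 Example Models

### 4.1 Riesz Representers in Weak Norms

**Corollary 2.** *Let Assumption 2 hold. Suppose that all laws in $\mathcal P$ have the same known $X$-marginal, and that $f\mapsto\mathbb E_p[m(Z;f)]$ has a Riesz representer $a_p$ for each $p$. Let $\mathcal F$ be a finite symmetric test class, and put $\theta_f(p)=\mathbb E_p[m(Z;f)]$. Then*

$$\frac{\rho}{CL}\ \le\ \inf_{\hat a}\sup_{p\in\mathcal P}\mathbb E_p\max_{f\in\mathcal F}\langle\hat a-a_p,f\rangle_2\ \le\ CBL^3\rho .$$

*Proof.* An estimator $\hat a$ gives $\hat\theta_f=\langle\hat a,f\rangle_2$. Conversely, given $\hat\theta$, output $a_p$ for a $p$ whose functionals are nearly closest to $\hat\theta$. The displayed risk therefore lies between $R$ and $2R$. $\square$

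For the average policy effect, $m(Z;f)=f(\tilde X)$, where $\tilde X$ has density $a_0$ relative to the known design. Let $a_0$ range over a convex class $\mathcal A$ of densities bounded by $B$, with $1\in\mathcal A$. Then

$$\rho=\sup_{a_0\in\mathcal A}\inf_{(t_f)}\Big\{\max_f\sup_{a\in\mathcal A}\langle a-a_0,f-t_f\rangle_2+\mathbb E\max_f\big|(\mathbb E_n-\mathbb E)\,t_f(\tilde X)\big|\Big\}.$$

The choice $t_f=f$ gives the usual Rademacher bound. Corollary 2 says that re-choosing the tests locally captures every possible improvement on that bound, up to logarithms and the factor $B$.

### 4.2 De-biasing Many Functionals

**Corollary 3.** *Condition on $X_1,\dots,X_n$, with $n\ge2$. Let $Y_i=g_0(X_i)+\sigma\epsilon_i$, with independent standard normal errors and known $\sigma$. Let $g_0$ lie in a convex class $\mathcal G$ on which the values $g(X_i)$ and the linear targets $\theta_f(g)=\mathbb E_n[m_f(X;g)]$ are bounded. Then $\rho/(C\log n)\le R\le C\rho\log^2n$, where*

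$$\rho=\sup_{g_0\in\mathcal G}\inf_{(a_f)}\Big\{\max_f\sup_{g\in\mathcal G}\mathbb E_n\big[m_f(X;g-g_0)-a_f(X)(g-g_0)(X)\big]+\sigma\,\mathbb E\max_f\big|\mathbb E_n[a_f(X)\epsilon]\big|\Big\}.$$

*Here $a_f$ assigns one weight to each observation.*

This is Theorem 1 with $\mu(g)=(g(X_i)/\sigma)_{i\le n}$ and $t_f=(\sigma a_f(X_i)/n)_{i\le n}$. The constants do not depend on the design or on the bounds on $\mathcal G$.

## 5 Sample Splitting

Keep $\mathcal P$, $\mu$, $R$ and $\rho$ as in Assumption 1. In the *$k$-fold model* we observe $Y_j=\mu(p)+\xi_j$ for $j=1,\dots,k$. The law of the errors is unknown and satisfies

$$\mathbb E\big[e^{\langle t,\xi_j\rangle}\mid Y_1,\dots,Y_{j-1}\big]\le e^{k|t|^2/2}\qquad\text{for all }t\in\mathbb R^d.\tag{2}$$

The factor $k$ reflects that each fold holds a fraction $1/k$ of the data. Let $R^{(k)}$ be the minimax risk over $p$ and over all such error laws. With auxiliary randomness, one Gaussian observation can be split into $k$ independent $N(\mu(p),kI)$ folds. Hence $R\le R^{(k)}$.

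### 5.1 Logarithmically Many Folds Suffice

**Theorem 4.** *For every $k\ge2$,*

$$R^{(k)}\le C\,k\,L\,d_*^{1/(2k-2)}\,\rho .$$

*In particular, $R^{(k)}\le CL^2\rho$ for $k=\lceil L\rceil+1$.*

With this many folds, unknown heteroskedasticity, correlation across moments and non-Gaussianity within (2) cost only logarithmic factors.

### 5.2 No Fixed Number of Folds Suffices

**Theorem 5.** *For every $k\ge1$ there is a constant $C_k$ with the following property. For every integer $h\ge2$ there are a compact convex set $\mathcal P\subset\mathbb R^d$, with $d\le h^{C_k}$ and $\mu(p)=p$, and a totally bounded family of linear functionals bounded by one on $\mathcal P$, such that*

$$R^{(k)}\ge\frac18\qquad\text{and}\qquad R\le R^{(k+1)}\le \frac{C_k}{\sqrt h}.$$

**Remark 4 (The case $k=1$).** Up to a scaling of the two blocks, the model consists of all pairs

$$\big(\mathbb E[XX^\top],\ \mathbb E[a_0(X)XX^\top]\big),\qquad |X|\le1,\quad |a_0|\le1.$$

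The targets are $\mathbb E[a_0(X)\langle w,X\rangle^2]$ for unit vectors $w$. These are the moments of a bounded Riesz representer against quadratic tests, with an unknown design. No function of the pooled moments estimates them well for all sub-Gaussian errors, whatever its adversary or regularizer. Two folds do.

**Remark 5 (Scope).** For $k\ge2$ our hard instance has dependent folds, as (2) permits. We do not know whether a bounded number of independent folds always suffices. The exponents in Theorems 4 and 5 do not match, and we do not claim that the powers of $L$ are sharp.

## References

[1] V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

[2] J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13, 1995.

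[3] T. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

[4] R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18, 1972.

[5] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, 2018.

[6] V. Chernozhukov, W. Newey, R. Singh and V. Syrgkanis. Adversarial estimation of Riesz representers. cemmap working paper CWP07/21.

[7] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[8] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

[9] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

[10] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

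[11] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[12] D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

[13] L. Hu, C. Peale and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536, 2022.

[14] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

[15] A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. arXiv:1803.06446, 2018.

[16] J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[18] W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

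[19] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 69, 2023.

[20] R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

[21] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[22] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[23] S. Singh, A. Uppal, B. Li, C.-L. Li, M. Zaheer and B. Póczos. Nonparametric density estimation under adversarial losses. arXiv:1805.08836, 2018.

[24] N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

[25] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

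[26] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## A Preliminaries

**Experiments of size $s$.** In the Gaussian model, an experiment of size $s>0$ is a draw from $N(\mu(p),I/s)$. In the sampling model, it consists of $s\in\mathbb N$ independent draws. Its empirical moments are $\hat p_s$. The observed experiment has size $s_0=1$ or $s_0=n$, respectively. Define:

- Gaussian model: $D(p\|q)=\frac12|\mu(p)-\mu(q)|^2$, $\ \Lambda_q(t)=\frac12|t|^2$, and $u_{p,q}=\mu(p)-\mu(q)$.
- Sampling model: $D(p\|q)=\mathrm{KL}(p\|q)$, $\ \Lambda_q(t)=\log q(e^t)-q(t)$, and $u_{p,q}=\log(dp/dq)$.

At size $s$, the divergence between the laws of the data is $sD(p\|q)$, and $\log\mathbb E_q e^{s(\hat p_s-q)(t)}=s\Lambda_q(t)$. For a random element $\mathbf p$ with mean $\bar p$, we have the standard identities

$$D(p\|q)=\sup_t\{(p-q)(t)-\Lambda_q(t)\},\tag{3}$$

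$$\mathbb E D(\mathbf p\|q)=\mathbb E D(\mathbf p\|\bar p)+D(\bar p\|q).\tag{4}$$

The supremum in (3) is attained at $u_{p,q}$ whenever this is a test. Put $\psi(x)=e^x-1-x$. In the sampling model $\Lambda_q(t)\le q(\psi(t))$, with equality at $t=u_{p,q}$.

We use the Donsker–Varadhan inequality in the following form, where $I$ is mutual information:

$$\sup_v\mathbb E e^{g(S,v)}\le c\quad\Longrightarrow\quad\mathbb E g(S,V)\le I(S;V)+\log c.\tag{5}$$

**Comparing noise terms.** For given tests, let $W_s(p)=\mathbb E_p\max_f|(\hat p_s-p)(t_f)|$. In the Gaussian model $W_s(p)=s^{-1/2}W_1(q)$. In the sampling model, if $p\le cq$ and $s\le n$, then

$$W_s(p)\le c\,W_s(q)\le c\,(n/s)\,W_n(q).\tag{6}$$

For the first inequality, write $q$ as a mixture with weight $1/c$ on $p$, condition on the draws from $p$, and apply Jensen's inequality. For the second, condition on the first $s$ draws.

**Minimax theorem.** Suppose that the laws of the data have a common $\sigma$-finite dominating measure. Estimators with values in a large cube of $\mathbb R^{\mathcal F}$ form a weak-star compact convex set, on which each risk is convex and lower semicontinuous. By [9], the minimax risk is the supremum of the Bayes risks of finitely supported priors. Randomization does not help, because the loss is convex.

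**The deficit.** A *prior* is a random element $\mathbf p$ of $\mathcal P$ with finitely many values. For $U$ jointly distributed with $\mathbf p$, define

$$J_N(U)=N\,\mathbb E D\big(\mathbb E[\mathbf p\mid U]\,\big\|\,\bar p\big)-I(\mathbf p;U),\qquad \Delta_N(\mathbf p)=\sup_UJ_N(U).$$

The deficit $\Delta_N$ is nondecreasing in $N$ and lies between $0$ and $N\,\mathbb ED(\mathbf p\|\bar p)$.

Let $\nu$ be the law of $\mathbf p$ and $\nu_U$ its law given $U$. By (4), $J_N(U)=\mathbb E\phi(\nu_U)-\phi(\nu)$, where

$$\phi(\nu)=H(\nu)-N\,\mathbb E_\nu D(\mathbf p\|\mathbb E_\nu\mathbf p)$$

and $H$ is entropy. The function $\phi$ is continuous on a finite-dimensional simplex. By Carathéodory's theorem, the supremum defining $\Delta_N$ is attained by a finite-valued $U$. The same representation gives, for finite-valued $V$,

$$J_N(V)+\mathbb E\,\Delta_N(\mathbf p\mid V)\le\Delta_N(\mathbf p),\tag{7}$$

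where $\Delta_N(\mathbf p\mid V)$ is the deficit of the posterior.

## B Proofs from Section 3

### B.1 Lower Bound in Theorem 1

**Lemma 6 (Priors with small deficit).** *Take any finite symmetric family of affine functionals, with seminorm $\|\cdot\|$ and minimax risk $R_s$ at size $s$. Every prior satisfies*

$$\mathbb E\|\mathbf p-\bar p\|\le CR_s\Big\{1+\log\big(1+s\,\mathbb ED(\mathbf p\|\bar p)\big)+\Delta_{2s}(\mathbf p)\Big\}.$$

*Proof.* **Two points.** If $sD(p\|q)\le1$, Pinsker's inequality bounds the total variation between the two experiments by $2^{-1/2}$. Hence $2R_s\ge(1-2^{-1/2})\|p-q\|$. For general $p$, apply this to $q+(p-q)/(1+sD(p\|q))$, using convexity of $D(\cdot\|q)$. We obtain

$$\|p-q\|\le7R_s\{1+sD(p\|q)\}.\tag{8}$$

**Iterated posterior means.** Set $\mathbf p_0=\mathbf p$. Given the past, draw data $S_j$ of size $s$ at $\mathbf p_j$, and set $\mathbf p_{j+1}=\mathbb E[\mathbf p_j\mid S_j]$. These points lie in $\mathcal P$ by convexity. By Jensen's inequality, the posterior mean has at most twice the Bayes risk of any estimator. Thus

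$$\mathbb E\|\mathbf p_j-\mathbf p_{j+1}\|\le2R_s.$$

The data $S_j$ are independent of $\mathbf p$ given $\mathbf p_j$. By induction, $\mathbb E[\mathbf p\mid\mathbf p_j]=\mathbf p_j$ and $\mathbf p_{j+1}=\mathbb E[\mathbf p\mid S_j]$. Put $\kappa_j=s\,\mathbb ED(\mathbf p_j\|\bar p)$ and $\Delta=\Delta_{2s}(\mathbf p)$. The definition of the deficit and data processing give

$$2\kappa_{j+1}\le I(\mathbf p;S_j)+\Delta\le I(\mathbf p_j;S_j)+\Delta\le\kappa_j+\Delta .$$

So $\kappa_j\le1+\Delta$ at $j=\lceil\log_2(1+\kappa_0)\rceil$. Summing the increments and applying (8) to $\mathbf p_j$ and $\bar p$ gives

$$\mathbb E\|\mathbf p-\bar p\|\le2jR_s+7R_s(2+\Delta).\qquad\square$$

**Lemma 7 (Duality).** *Let $q\in\mathcal P$, with $q\ge Q/2$ in the sampling model. For every $0\le r<\rho(q)$ there is a prior $\mathbf v$ such that $\mathbb E\|\mathbf v-q\|\ge r/4$, $\ s_0\,\mathbb ED(\mathbf v\|q)\le e^L$, and*

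$$s_0\,\mathbb ED\big(\mathbb E[\mathbf v\mid U]\,\big\|\,q\big)\le I(\mathbf v;U)+1\quad\text{for every finite-valued }U.\tag{9}$$

*Proof.* **Separation.** Let

$$b_f(t)=\sup_p\{\theta_f(p)-\theta_f(q)-(p-q)(t)\},$$

which is nonnegative. Put

$$\Phi\big((t_f)\big)=\mathbb E_q\max_f\big\{|(\hat p-q)(t_f)|+b_f(t_f)\big\}.$$

This dominates each of the two terms in (1), so $\Phi\ge\rho(q)/2$.

A *strategy* consists of points $p_f\in\mathcal P$ and a randomized choice of $(\mathbf f,\epsilon)\in\mathcal F\times\{\pm1\}$ based on data $S$ drawn at $q$. It defines

$$x_f=\mathbb E\big[1\{\mathbf f=f\}\big(\epsilon(\hat p-q)-(p_f-q)\big)\big],\qquad y=\mathbb E[\theta_{\mathbf f}(p_{\mathbf f})-\theta_{\mathbf f}(q)].$$

We view $x_f$ as an element of $\mathbb R^d$ or of $L^1(Q)$, whose dual is the space of tests.

The set $\mathcal C$ of all such $(x,y)$ contains $0$. It is convex: mix the selection rules, and average the points $p_f$ according to their selection probabilities. Moreover,

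$$\Phi(t)=\sup_{\mathcal C}\Big\{\sum_fx_f(t_f)+y\Big\}.$$

Fix $\eta>0$. Suppose that $\mathcal C$ misses the open convex set $\{\sum_f\|x_f\|<\eta,\ y>r/2\}$, where $\|x_f\|$ is the Euclidean or $L^1(Q)$ norm. The Hahn–Banach theorem gives a nonzero pair $(t,\lambda)$, with $\lambda\ge0$, such that

$$0\le\sup_{\mathcal C}\Big\{\sum_fx_f(t_f)+\lambda y\Big\}\le\lambda r/2-\eta\max_f\|t_f\|_* ,$$

where $\|\cdot\|_*$ is the dual norm. This forces $\lambda>0$ and $\Phi(t/\lambda)\le r/2$, a contradiction. So some strategy has $\sum_f\|x_f\|<\eta$ and $y>r/2$. Set $\mathbf v=(q+p_{\mathbf f})/2$. Then $\mathbb E\|\mathbf v-q\|\ge r/4$.

**Information bound.** Generate $U$ from $\mathbf v$ with fresh randomness. Put $v_U=\mathbb E[\mathbf v\mid U]$ and $u=u_{v_U,q}$. Then $\|u\|_*\le\Gamma$, where $\Gamma=\operatorname{diam}\mu(\mathcal P)$ or $\Gamma=\log(2B)$, respectively. By (3) and the bound on the $x_f$,

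$$\mathbb ED(v_U\|q)=\mathbb E\big[(\mathbf v-q)(u)-\Lambda_q(u)\big]\le\mathbb E\big[\tfrac12|(\hat p-q)(u)|-\Lambda_q(u)\big]+\eta\Gamma.\tag{10}$$

Next, $\Lambda_q(\pm u/2)\le\Lambda_q(u)$. This is clear in the Gaussian model. In the sampling model $u\ge-\log2$, and $\psi(\pm x/2)\le\psi(x)$ for $x\ge-\log2$. Indeed, for $x\ge0$ we have $\psi(-x/2)\le\psi(x/2)\le\psi(x)$. For $-\log2\le x\le0$ we have $\psi(\pm x/2)\le\sqrt2x^2/8\le x^2/4\le\psi(x)$.

Consequently, for each fixed value of $u$,

$$\mathbb E_q\exp\Big\{\frac{s_0}2|(\hat p-q)(u)|-s_0\Lambda_q(u)\Big\}\le2 .$$

By (5) and (10), $s_0\,\mathbb ED(v_U\|q)\le I(S;U)+\log2+s_0\eta\Gamma$. Since $I(S;U)\le I(\mathbf v;U)$, taking $\eta$ small proves (9).

Finally, in the sampling model $n\,\mathbb ED(\mathbf v\|q)\le n\log(2B)\le e^L$. In the Gaussian model $\mathbb ED(\mathbf v\|q)$ is at most the squared diameter. By (10) with $U=\mathbf v$, it is also at most $\mathbb E|Y-\mu(q)|^2/8+1=d/8+1$. Hence it is at most $d_*$. $\square$

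**Concluding the lower bound.** Take $\mathbf v$ from Lemma 7 and put $\mathbf p=(\mathbf v+q)/2$. By convexity, (9) holds for $\mathbf p$ with $2s_0$ in place of $s_0$. With (4), this gives $\Delta_{2s_0}(\mathbf p)\le1$ and $s_0D(\bar p\|q)\le1$. Lemma 6 and (8) yield

$$r/8\le\mathbb E\|\mathbf p-\bar p\|+\|\bar p-q\|\le CLR .$$

Thus $\rho(q)\le CLR$ for every $q$ covered by Lemma 7.

For any other $q$ in the sampling model, use the tests chosen at $q'=(q+Q)/2$. The bias at most doubles, because $p-q=2\{(p+Q)/2-q'\}$. The noise term at most doubles by (6). Hence $\rho(q)\le2\rho(q')$. $\square$

### B.2 Upper Bound in Theorem 1

Call the model *regular* if it is Gaussian, or if it is a sampling model with $1/2\le dp/dQ\le3/2$ for all $p$. Put $C_0=54$. In a regular model, for all $p,q,v\in\mathcal P$ and $u=u_{v,q}$,

$$\Lambda_p(\lambda u)\le C_0\lambda^2D(v\|q)\qquad(0\le\lambda\le1),\tag{11}$$

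$$\Lambda_q(\gamma u)\le\gamma\Lambda_q(u)-(1-\gamma)D(v\|q)/C_0\qquad(1/2\le\gamma\le1).\tag{12}$$

Both are immediate in the Gaussian model. In the sampling model, all density ratios lie in $[1/3,3]$, and $x^2/6\le\psi(x)\le3x^2/2$ for $|x|\le\log3$. Also $D(v\|q)=v(\psi(-u))$. Hence

$$\Lambda_p(\lambda u)\le\tfrac92\lambda^2v(u^2)\le27\lambda^2D(v\|q).$$

By strong convexity of the exponential on $[-\log3,\log3]$,

$$\Lambda_q(\gamma u)-\gamma\Lambda_q(u)\le q\big(e^{\gamma u}-\gamma e^u-1+\gamma\big)\le-\frac{\gamma(1-\gamma)}6q(u^2)\le-\frac{1-\gamma}{54}D(v\|q).$$

Given a prior $\mathbf p$, a *fold of size $s$* is a piece of data $S$ with empirical moments $\hat p$ that has two properties, conditionally on $\mathbf p$ and on earlier folds. First, $\hat p(t)$ has mean $\mathbf p(t)$. Second, for all $v,q\in\mathcal P$,

$$\log\mathbb E\exp\{\beta(\hat p-\mathbf p)(u_{v,q})\}\le C_0\beta^2D(v\|q)/s\qquad(0\le\beta\le s).\tag{13}$$

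By (11), a fresh experiment of size $s$ is such a fold. So is an observation of $\mu(\mathbf p)$ whose error is conditionally sub-Gaussian with variance proxy $1/s$.

**Lemma 8 (One fold).** *In a regular model, let $1/2\le\gamma<1$ and $N\le(1-\gamma)s/C_0^2$. There is a finite-valued randomized function $V$ of a fold of size $s$ such that*

$$\mathbb E\,\Delta_N(\mathbf p\mid V)\le\Delta_N(\mathbf p)-\Delta_{\gamma N}(\mathbf p).$$

*Proof.* Put $\beta=\gamma N$ and $q=\bar p$. Let a finite-valued $U$ attain $\Delta_\beta=\Delta_\beta(\mathbf p)$. Write $w_j=\Pr(U=j)$, $v_j=\mathbb E[\mathbf p\mid U=j]$, $u_j=u_{v_j,q}$ and $D_j=D(v_j\|q)$. Define

$$\ell_j(p)=(p-q)(u_j)-\Lambda_q(u_j),\qquad F(p)=\log\sum_jw_je^{\beta\ell_j(p)} .$$

Draw $V=j$ with probability $w_j\exp\{\beta\ell_j(\hat p)-F(\hat p)\}$.

**Information cost.** Since $\ell_j(v_j)=D_j$, Jensen's inequality and the Gibbs variational formula give

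$$\mathbb EF(\hat p)\ge\mathbb EF(\mathbf p)\ge\beta\,\mathbb E\ell_U(\mathbf p)-I(\mathbf p;U)=\Delta_\beta .$$

Mutual information is at most the mean divergence of the law of $V$ given $S$ from $w$. Therefore

$$I(\mathbf p;V)+I(S;V\mid\mathbf p)=I(S;V)\le\beta\,\mathbb E\ell_V(\hat p)-\Delta_\beta .$$

Applying (5) and (13) conditionally on $\mathbf p$ gives

$$\beta\,\mathbb E[\ell_V(\hat p)-\ell_V(\mathbf p)]\le I(S;V\mid\mathbf p)+C_0\beta^2\,\mathbb ED_V/s .$$

Adding the last two displays cancels the information that $V$ carries about the noise:

$$I(\mathbf p;V)\le\beta\,\mathbb E\ell_V(\mathbf p)+C_0N^2\,\mathbb ED_V/s-\Delta_\beta .\tag{14}$$

**Movement of the mean.** Use the test $\gamma u_V$ in (3), and then (12):

$$N\,\mathbb ED\big(\mathbb E[\mathbf p\mid V]\,\big\|\,q\big)\ge\beta\,\mathbb E\ell_V(\mathbf p)+N(1-\gamma)\,\mathbb ED_V/C_0 .$$

Subtracting (14) and using the bound on $N$ gives $J_N(V)\ge\Delta_\beta$. The claim follows from (7). $\square$

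**Lemma 9 (Many folds).** *In a regular model, suppose that $k$ folds of size $s$ are available. Fix an integer $A\ge2$ and put $N=s/(2kAC_0^2)$. Let $s'\le N/4$ be an experiment size. Let $\omega\ge1$ satisfy $W_{s'}(p)\le\omega W_{s_0}(q)$ for all $p,q$ and all tests. Then the Bayes risk of any prior is at most*

$$C\omega\rho\,\{1+\log(1+\kappa)+A^{-k}\kappa\},\qquad\kappa=N\,\mathbb ED(\mathbf p\|\bar p).$$

*Proof.* **Reducing the deficit.** Let $\gamma=1-1/(2kA)$. For any prior and any $N'\le N$, the $A$ differences $\Delta_{\gamma^iN'}-\Delta_{\gamma^{i+1}N'}$, for $0\le i<A$, sum to at most $\Delta_{N'}$. Apply Lemma 8 at the level $\gamma^iN'$ with the smallest difference. By monotonicity in the level, one fold yields $V$ with

$$\mathbb E\,\Delta_{\gamma^AN'}(\mathbf p\mid V)\le\Delta_{N'}(\mathbf p)/A .$$

Repeat this $k$ times, starting at level $N$. At each round, condition only on the earlier summaries $V$ and discard the raw data. The fold properties survive this coarser conditioning. Since $\gamma^{kA}\ge1/2$, the list $\mathbf V$ of summaries satisfies

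$$\mathbb E\,\Delta_{N/2}(\mathbf p\mid\mathbf V)\le A^{-k}\kappa .$$

**Certifying the posterior mean.** Output the functionals of $q=\mathbb E[\mathbf p\mid\mathbf V]$. For each value of $\mathbf V$, choose tests whose objective in (1) at $q$ is at most $\rho+\varepsilon$. Then

$$\|\mathbf p-q\|\le\rho+\varepsilon+\max_f|(\mathbf p-q)(t_f)| .$$

Apply Lemma 6 to the posterior, with the functionals $p\mapsto\pm p(t_f)$ and size $s'$. Their minimax risk is at most $\omega(\rho+\varepsilon)$, as the estimator $\hat p_{s'}$ shows.

Now average over $\mathbf V$. By (4), $s'\,\mathbb ED(\mathbf p\|q)\le\kappa$. Concavity of the logarithm and $\varepsilon\to0$ give the claim. $\square$

**Concluding the upper bound.** The Gaussian case follows from $R\le R^{(k)}$ and Theorem 4, which is proved in Section C.1.

In the sampling model, keep each observation with probability $1/(2B)$ and otherwise replace it by a draw from $Q$. This simulates a sample from $Q+(p-Q)/(2B)$. These laws form a regular convex submodel of $\mathcal P$, whose radius is at most $\rho$. Differences of functionals shrink by the factor $2B$. It therefore suffices to prove $R\le C\rho\log^3(3n)$ in a regular model.

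Let $n$ exceed a large universal constant. Apply Lemma 9 with

$$k=\lceil\log_2n\rceil,\qquad A=2,\qquad s=\lfloor n/k\rfloor,\qquad s'=\lfloor N/4\rfloor .$$

Then $\kappa\le N\log3\le n$. By (6), we may take $\omega=3n/s'\le C\log^2n$. Every Bayes risk is thus at most $C\rho\log^3n$, and the minimax theorem applies.

For bounded $n$, output the functionals of $Q$. Since $|(p-Q)(t_f)|\le W_1(Q)\le nW_n(Q)$, the error is at most $n\rho(Q)$. $\square$

## C Proofs from Section 5

### C.1 Proof of Theorem 4

Add independent $N(0,kI)$ noise to each fold. All laws then have Lebesgue densities, so it suffices to bound the Bayes risk of a finitely supported prior on pairs of a parameter and an error law. Under such a prior, each $Y_j$ is a fold of size $s=1/(2k)$.

Let $V_0$ be a support point of $\mathbf p$ that minimizes $|\mu(\cdot)-Y_1|$. Then $|\mu(\mathbf p)-\mu(V_0)|\le2|\xi_1|$, and $\mathbb E|\xi_1|^2\le d/s$. Together with the diameter bound, this gives

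$$s\,\mathbb ED\big(\mathbf p\,\big\|\,\mathbb E[\mathbf p\mid V_0]\big)\le2d_* .$$

Conditionally on $V_0$, apply Lemma 9 to the remaining $k-1$ folds, with

$$A=\lceil d_*^{1/(k-1)}\rceil,\qquad s'=N/4,\qquad\omega=(s')^{-1/2}\le Ck\sqrt A .$$

The bound of that lemma is concave in $\kappa$, and $\mathbb E\kappa\le2d_*$. Averaging over $V_0$ bounds the Bayes risk by $Ck\sqrt A\,L\rho$. $\square$

### C.2 Proof of Theorem 5

**The model.** We choose integers $d_1,\dots,d_k\ge h$ below. Put $M_j=h^{3/2}\sqrt{d_j}$ and $\Sigma_0=1$. Let $\mathcal P$ consist of the tuples

$$(M_1\Sigma_1,\dots,M_k\Sigma_k,\ h\Omega),$$

where $\Sigma_j$ is a symmetric matrix on $\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_j}$, $\Omega$ is symmetric, and

$$0\preceq\Sigma_j\preceq\Sigma_{j-1}\otimes I,\qquad\operatorname{tr}\Sigma_j\le1,\qquad-\Sigma_k\preceq\Omega\preceq\Sigma_k .$$

The ambient space consists of tuples of square matrices with the Frobenius inner product. The functionals are $\pm w^\top\Omega w$ for unit vectors $w$. For a symmetric matrix estimate, the loss is the operator norm of the error.

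**An estimator with $k+1$ folds.** Set $\Pi_0=1$. At step $j\le k$, put $P_j=\Pi_{j-1}\otimes I$. Let $\hat\Sigma_j$ be the symmetrized $j$-th block of $Y_j$, divided by $M_j$. Let $\Pi_j$ project onto the top $h$ eigenvectors of the compression of $\hat\Sigma_j$ to the range of $P_j$.

Write $e_j=\|P_j(\hat\Sigma_j-\Sigma_j)P_j\|_{\rm op}$. The projection $P_j$ depends only on earlier folds and has rank at most $hd_j$. A net argument with (2) gives

$$\mathbb Ee_j\le C\sqrt{(k+1)hd_j}/M_j=C\sqrt{k+1}/h .$$

Let $\alpha_j=\|\Sigma_j^{1/2}(I-\Pi_j)\|_{\rm op}$. The constraint $\Sigma_j\preceq\Sigma_{j-1}\otimes I$ gives $\|\Sigma_j^{1/2}(I-P_j)\|_{\rm op}\le\alpha_{j-1}$. By Weyl's inequality and the trace bound, $x^\top\Sigma_jx\le1/h+2e_j$ for unit $x$ in the range of $P_j-\Pi_j$. Hence

$$\alpha_j\le\alpha_{j-1}+\sqrt{1/h+2e_j},\qquad\alpha_0=0,$$

and so $\mathbb E\alpha_k\le C_k/\sqrt h$.

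We can write $\Omega=\Sigma_k^{1/2}T\Sigma_k^{1/2}$ with $\|T\|_{\rm op}\le1$. Thus $\|\Omega-\Pi_k\Omega\Pi_k\|_{\rm op}\le2\alpha_k$. The last block of $Y_{k+1}$ estimates $\Pi_k\Omega\Pi_k$ with expected error at most $C\sqrt{(k+1)h}/h$. This proves $R^{(k+1)}\le C_k/\sqrt h$.

**Hiding a sign from $k$ folds.** Let $\zeta$ be a uniform sign. We use random parameters $\mu\in\mathcal P$ of the form

$$\Sigma_j=u_1u_1^\top\otimes\dots\otimes u_ju_j^\top,\qquad\Omega=\zeta\Sigma_k,\qquad|u_i|=1.\tag{15}$$

Their Euclidean norm is non-random. Call a centered vector $\xi$ *$\delta$-sub-Gaussian* if $\mathbb Ee^{\langle t,\xi\rangle}\le e^{\delta^2|t|^2/2}$ for all $t$.

*Claim.* For every $k\ge0$ there is a constant $c_k$ with the following property. For every $\delta\in(0,1)$ there are dimensions $h\le d_j\le(h/\delta)^{c_k}$, a filtration $(\mathcal H_j)$, an $\mathcal H_0$-measurable pair $(\zeta,\mu)$ as in (15), and adapted vectors $Y_1,\dots,Y_k$ such that:

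1. The tuple $(Y_1,\dots,Y_k)$ is independent of $\zeta$.
2. Given $\mathcal H_{j-1}$, the mean of $Y_j$ is within $\delta$ of $\mu$, and $Y_j$ minus this mean is $\delta$-sub-Gaussian.

For $k=0$, take $\mu=h\zeta$. For the inductive step, put $\tau=c\delta$ with a small universal constant $c>0$. Start from an instance with $k$ folds and accuracy $\delta_0=\delta\tau/(6h^{3/2})$. Write $d'$ for its ambient dimension and $r=|\mu|$.

We prepend a new factor of dimension $\ell$. Put

$$M=h^{3/2}\sqrt\ell,\qquad\sin\varphi=\frac r{\tau\sqrt\ell}.$$

Below, $O(\ell^{-1/2})$ hides factors polynomial in $h,r,d'$ and $1/\delta$. Both $\sin\varphi$ and $M\sin^2\varphi$ are $O(\ell^{-1/2})$.

Let $(v,G)\in\mathbb R^{\ell\times(1+d')}$ be a uniformly random orthonormal frame, independent of the old instance. Define

$$u=\cos\varphi\,v+\sin\varphi\,G\mu/r,\qquad\mu^+=(Muu^\top,\ uu^\top\otimes\mu).$$

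Up to the ordering of coordinates, $\mu^+$ has the form (15) with $k+1$ factors. Take $\mathcal H_0^+=\sigma(\mathcal H_0,u)$ and $\mathcal H_{j+1}^+=\sigma(\mathcal H_j,v,G)$ for $0\le j\le k$.

*The first fold.* Set

$$Y_1^+=\Big(Mvv^\top,\ \frac r{\sin\varphi\cos\varphi}\,v\otimes G\Big).$$

Given $\mathcal H_0^+$, the frame is the image of a fixed frame under a Haar rotation of $u^\perp$. In particular,

$$v=\cos\varphi\,u-\sin\varphi\,w,\qquad G=(\sin\varphi\,u+\cos\varphi\,w)\mu^\top/r+G_\perp ,$$

where $w$ is uniform on the unit sphere of $u^\perp$ and $G_\perp$ has mean zero given $w$. The conditional mean of $Y_1^+$ is therefore

$$\Big(M\big\{\cos^2\varphi\,uu^\top+\sin^2\varphi\,\mathbb Eww^\top\big\},\ \big(uu^\top-\mathbb Eww^\top\big)\otimes\mu\Big).$$

Since $|\mathbb Eww^\top|=(\ell-1)^{-1/2}$, this equals $\mu^++O(\ell^{-1/2})$.

As functions of the rotation, in Frobenius norm, $v$ is $\sin\varphi$-Lipschitz and $G$ is $1$-Lipschitz. So the two blocks of $Y_1^+$ have Lipschitz constants at most

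$$2M\sin\varphi=\frac{2h^{3/2}r}\tau\qquad\text{and}\qquad\frac{\tau\sqrt\ell}{\cos\varphi}\big(1+\sqrt{d'}\sin\varphi\big).$$

A $K$-Lipschitz real function on $SO(\ell-1)$ is $CK/\sqrt\ell$-sub-Gaussian about its mean [17, Chapter 5]. Thus $Y_1^+$ is $\{C\tau+O(\ell^{-1/2})\}$-sub-Gaussian about its conditional mean.

*The later folds.* Define the affine map

$$\Psi(y)=\Big(Mvv^\top+\frac{h^{3/2}}\tau\big\{v(Gy)^\top+(Gy)v^\top\big\},\ vv^\top\otimes y\Big).$$

It depends only on $(v,G)$ and is $3h^{3/2}/\tau$-Lipschitz. Expanding $uu^\top$ gives

$$|\mu^+-\Psi(\mu)|\le C(M\sin^2\varphi+r\sin\varphi)=O(\ell^{-1/2}).$$

Set $Y_{j+1}^+=\Psi(Y_j)$ for $1\le j\le k$. Given $\mathcal H_j^+$, this vector is $\delta/2$-sub-Gaussian about a mean that lies within $\delta/2+O(\ell^{-1/2})$ of $\mu^+$.

All new folds are functions of $(v,G,Y_1,\dots,Y_k)$, which is independent of $\zeta$. Choose $c$ small, and let $\ell$ be a sufficiently large polynomial in $h,r,d'$ and $1/\delta$. By the inductive hypothesis, $r$ and $d'$ are polynomial in $h/\delta$. This proves the claim.

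**Concluding.** Apply the claim with $\delta=1/(4\sqrt k)$. The ambient dimension is then at most $h^{C_k}$. Let $b_j=\mathbb E[Y_j-\mu\mid\mathcal H_{j-1}]$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors, independent of everything else. Define

$$\tilde Y_j=Y_j-b_j+g_j/2 .$$

Conditionally on $\mu$, these observations satisfy (2), because their variance proxy is $\delta^2+1/4\le k$.

Conditioning on $\mathcal H_k$ and applying Pinsker's inequality shows that $(\zeta,\tilde Y)$ is within total variation $\sqrt k\,\delta=1/4$ of $(\zeta,Y+g/2)$. In the latter pair, the data are independent of $\zeta$. Every guess of $\zeta$ from $\tilde Y$ is therefore wrong with probability at least $1/4$.

Finally, $\sup_ww^\top\Omega w$ equals $1$ when $\zeta=1$ and is at most $0$ when $\zeta=-1$. An estimate with loss below $1/2$ thus identifies $\zeta$. Every estimator has Bayes risk at least $1/8$, so $R^{(k)}\ge1/8$. $\square$
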